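# On the number of kernel evaluations in SVM training with limited storage: a nearly optimal method in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the $l\times l$ Hessian matrix of the SVM training problem does not fit in memory, its columns must be computed repeatedly. We study how much recomputation is needed when there is room for only $O(q)$ vectors of length $l$. A *pass* is the product of the Hessian with at most $q$ vectors, and requires one computation of each column. We define a randomized interior point method which, in exact real arithmetic, stores $O(lq)$ numbers and reaches accuracy $\varepsilon$ in $O\big((l/q)\sqrt{\log l}\,\log(\Gamma/\varepsilon)\big)$ expected passes, where $\Gamma$ is polynomial in $l$, in the penalty parameter and in the largest kernel value. The bound holds for every positive semidefinite kernel and every $1\le q\le l$, and does not depend on conditioning. We also prove that any method which accesses the Hessian only through such passes needs $\Omega(l/q)$ of them in the worst case. Exact arithmetic is essential to our analysis, and no claim is made about floating point implementations or storage measured in bits.

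**Keywords.** Support Vector Machines, convex quadratic programming, kernel cache, interior point methods, block Lanczos method, matrix-vector complexity.

## 1 Introduction

Consider $l$ training examples with labels $y\in\{-1,1\}^l$, where both labels occur. An SVM classifier is obtained from the problem

$$
\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\qquad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}
$$

Here $C>0$, $e$ is the all-ones vector, and $Q$ is symmetric positive semidefinite, each entry costing one kernel evaluation. We denote the optimal value by $f^*$ and set

$$K=\max_{i,j}|Q_{ij}|,\qquad \Gamma=4lC(2+lCK).$$

For large $l$ only a few columns of $Q$ can be kept in a cache, and training time is dominated by the recomputation of the others. Glasmachers and Igel [7] and Lucidi, Palagi, Risi and Sciandrone [16] designed hybrid decomposition methods which exploit the cache while retaining convergence. Their results are asymptotic. They leave open the question that motivates such methods: *for a given amount of storage, how few kernel evaluations are enough?*

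To make the question precise, fix an integer $1\le q\le l$ and allow $O(lq)$ stored numbers besides the training data. We call a *pass* the product of $Q$ with at most $q$ vectors. A pass is performed by computing each column once, using it and discarding it.

The known bounds for decomposition methods are either polynomial in $C$ and $1/\varepsilon$ [12], [14], or depend on a condition measure of the problem [20]. Interior point methods avoid both dependencies, but solve $O(\sqrt l\log(\Gamma/\varepsilon))$ linear systems [17]. These systems can be treated by Krylov methods without storing $Q$ [9]. In exact arithmetic a block Krylov method solves each of them in $O(l/q)$ passes, which gives $O((l^{3/2}/q)\log(\Gamma/\varepsilon))$ passes in total. This is the best condition-free bound we know for the given storage. The fast linear programming methods of [4], [22] work with an explicit inverse, and the streaming method of [15] stores a square matrix in the smaller dimension of the problem. For a kernel matrix of full rank, all of these would need $l^2$ numbers.

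In this work we remove the factor $\sqrt l$, up to a logarithm, and show that no further polynomial improvement is possible by means of passes.

- **Upper bound (Theorem 1).** In exact arithmetic, the method of Sections 3 and 4 stores $O(lq)$ numbers and returns a feasible point with $f(\alpha)-f^*\le\varepsilon$ after $O((l/q)\sqrt{\log l}\,\log(\Gamma/\varepsilon))$ expected passes.
- **Lower bound (Theorem 2).** A randomized method that accesses $Q$ only through passes needs $\Omega(l/q)$ of them in the worst case, even with unlimited storage and with $\Gamma/\varepsilon$ polynomial in $l$.

Thus, in this model, the constraints of (1) cost only logarithmic factors over a single linear system, whatever the size of the cache. For $q=1$ we obtain a counterpart, for bound constrained quadratic programs, of the classical property of the conjugate gradient method [11]: nearly $l$ matrix-vector products and $O(l)$ storage suffice, regardless of conditioning.

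The main new tool is Procedure STREAM of Section 4. It delivers approximate solutions of about $l$ prescribed linear systems with a common matrix, one block after another, using $O(l/q)$ passes *in total* and $O(lq)$ storage. Solving the systems in batches of $q$ would take order $(l/q)^2$ passes. We combine this tool with an interior point step that reads each solution only once.

The other ingredients have known precedents. That one matrix inverse can support far more progress than a Newton step is shown for linear programs in [22], and we do not claim this phenomenon as new. Our version of the long step uses a wide neighborhood related to that of Ai and Zhang [1], stochastic multiplicative weights as in [3], [10], and the auxiliary sequence argument of [18]. Random block Krylov spaces are used as in [19], and the two-sweep evaluation of matrix functions is standard [6]. The recurrence in STREAM resembles Dixon's lifting [5], except that it calls no solver. The lower bound adapts the arguments of [2], [21].

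The model has an important limitation. We count real numbers and assume exact operations, including square roots, exponentials, logarithms and uniform random draws. The finite termination of conjugate gradients rests on the same kind of convention. STREAM amplifies rounding errors at every step, so we expect the required word length to grow in proportion to $l/q$, and we claim neither a saving in bits nor practical efficiency. Exact real numbers would also allow one to save storage artificially, by writing many rounded entries into the digits of one number. Our method performs no rounding or digit extraction, and Theorem 1 should be read as a statement about this specific Krylov-type method.

Section 2 recalls the primal-dual Newton step. Section 3 defines a general algorithm model, and Section 4 realizes it with limited storage. The analysis is in Section 5, the lower bound is in Section 6, and Section 7 concludes.

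## 2 The primal-dual Newton step

Products (written $\circ$), quotients, roots, maxima and absolute values of vectors are componentwise. We write $\xi^\pm=\max\{\pm\xi,0\}$, and $\|\cdot\|$ is the Euclidean norm. Set

$$n=2l,\qquad E=\begin{pmatrix}I\\-I\end{pmatrix}\in\mathbb R^{n\times l},\qquad x=(\alpha,\,Ce-\alpha)\in\mathbb R^n .$$

A pair $(\alpha,s)$ with $s\in\mathbb R^n$ is *strictly feasible* if $x>0$, $s>0$ and

$$y^T\alpha=0,\qquad E^Ts-\nabla f(\alpha)\in\operatorname{span}\{y\}. \tag{2}$$

**Proposition 1.** *Every strictly feasible pair satisfies $f(\alpha)-f^*\le x^Ts$. With one pass we can compute a strictly feasible pair $(\alpha^0,s^0)$ such that $\nu e\le x^0\circ s^0\le2\nu e$ for some $\nu>0$, and $(x^0)^Ts^0\le\Gamma$.*

**Proof.** For any feasible $\alpha'$, convexity and (2) give $f(\alpha')-f(\alpha)\ge s^T(x'-x)\ge-s^Tx$.

Let $l_+$ and $l_-$ be the numbers of positive and negative labels. Put $\alpha^0_i=Cl_-/l$ if $y_i=1$, and $\alpha^0_i=Cl_+/l$ otherwise. Then $y^T\alpha^0=0$, and $E^T(e/x^0)$ is a multiple of $y$. Take

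$$\nu=C(1+\|\nabla f(\alpha^0)\|_\infty),\qquad s^0=\nu e/x^0+\big(\nabla f(\alpha^0)^+,\nabla f(\alpha^0)^-\big).$$

This gives (2) and the bounds on $x^0\circ s^0$. Finally, $2n\nu\le4lC(2+lCK)$. ∎

At a strictly feasible pair we define

$$\mu=\frac{x^Ts}{4n},\qquad v=\sqrt{x\circ s/\mu},\qquad D=\operatorname{Diag}\big(\sqrt{s/x}\big),\qquad \Theta=E^TD^2E .$$

Then $\|v\|^2=4n$, the matrix $\Theta$ is diagonal, and $F=DE\Theta^{-1/2}$ has orthonormal columns. Let $\Pi$ be the orthogonal projector onto the complement of $\Theta^{-1/2}y$, and put

$$U=F\Pi,\qquad S=I+\Pi\Theta^{-1/2}Q\Theta^{-1/2}\Pi,\qquad P=US^{-1}U^T .$$

We have $\|U\|\le1$, $S\succeq I$ and $0\preceq P\preceq I$. A product with $U$ or $U^T$ takes $O(l)$ operations. The product of $S$ with $q$ vectors takes one pass.

**Proposition 2.** *For $r\in\mathbb R^n$ let*

$$a=S^{-1}U^Tr,\qquad u=Ua=Pr,\qquad w=r-u, \tag{3}$$

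$$\hat\alpha=\alpha+\sqrt\mu\,\Theta^{-1/2}a,\qquad \hat s=s+\sqrt\mu\,Dw. \tag{4}$$

*Then $(\hat\alpha,\hat s)$ satisfies (2), and*

$$\hat x=x\circ(v+u)/v,\qquad \hat s=s\circ(v+w)/v,\qquad \hat x\circ\hat s=\mu\,(v+u)\circ(v+w).$$

*Moreover, $u^Tw$ is a nonnegative convex function of $r$.*

**Proof.** Since $S$ commutes with $\Pi$, we have $\Pi a=a$. Hence $y^T\hat\alpha=0$ and $u=Fa$. A direct computation gives

$$E^T(\hat s-s)-Q(\hat\alpha-\alpha)=\sqrt\mu\,\Theta^{1/2}\big(F^Tr-a-\Theta^{-1/2}Q\Theta^{-1/2}a\big).$$

Applying $\Pi$ to the vector in parentheses gives $U^Tr-Sa=0$. That vector is therefore a multiple of $\Theta^{-1/2}y$, which proves (2).

The formulas for $\hat x$ and $\hat s$ follow from $\hat x-x=\sqrt\mu D^{-1}u$, $\sqrt\mu D^{-1}e=x/v$ and $\sqrt\mu De=s/v$. Finally, $u^Tw=r^TP(I-P)r$ and $P(I-P)\succeq0$. ∎

The choice $r=2(z-v)$ is the Newton step that aims to move $v$ to a target $z$. It may violate positivity when the target is distant, which is the reason for the short steps of the classical methods.

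## 3 A general hybrid algorithm model (HIP)

Our Hybrid Interior Point model takes a distant target and adds two nonnegative corrections to the Newton right-hand side. The corrections may be chosen freely within a budget, and a test decides whether the resulting step is accepted. We fix

$$h=\frac{2^{-10}}{\sqrt{\log 2n}},\qquad \Lambda=512\,h^2n=\frac{l}{1024\log 2n}.$$

**Algorithm Model HIP**

**Data.** A tolerance $\varepsilon>0$.

**Initialization.** Let $(\alpha,s)$ be the pair of Proposition 1.

**While** $x^Ts>\varepsilon$

1. Set $z=\max\{(1-h)v,\,e\}$ and $c=z-v$.
2. Choose $\varphi,\psi\in\mathbb R^n$ with $\varphi,\psi\ge0$ and $z^T(\varphi+\psi)\le\Lambda$.
3. Set $r=2c+\varphi+\psi$, compute $a,u,w$ by (3), and set $d=u-c-\varphi$.
4. **If**
$$M:=\Lambda\|d/z\|_\infty+\tfrac12\|d\|^2+u^Tw\ \le\ \Lambda/4, \tag{5}$$
**then** replace $(\alpha,s)$ by the pair (4), **else** leave $(\alpha,s)$ unchanged.

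**end while**

**Return** $\alpha$

The meaning of $d$ is shown by the identities

$$v+u=z+d+\varphi,\qquad v+w=z-d+\psi. \tag{6}$$

The corrections absorb the large positive components of the step. Only the remainder $d$ has to be small.

## 4 A realization of HIP with limited storage

Let $m=\lceil l/q\rceil$ and $\rho=1/(4n^2)$. We use three procedures.

The first computes $S^{-j}Z$ exactly, for $1\le j\le m$ and a matrix $Z$ with at most $q$ columns. It consists of two sweeps of the block Lanczos method [8]. Step 3 of HIP calls it with $j=1$.

**Procedure POWER$(Z,j)$**

1. Draw $\Omega\in\mathbb R^{l\times q}$ with independent entries uniform on $[0,1]$. Let $V_1$ be an orthonormal basis of the range of $[Z,\Omega]$, and let $V_0$ be empty.
2. For $i=1,2,\dots$, let $V_{i+1}$ be an orthonormal basis of the range of $(I-V_iV_i^T-V_{i-1}V_{i-1}^T)SV_i$. Record $V_i^TSV_i$ and $V_{i+1}^TSV_i$, keeping only $V_1$ and the current blocks. Stop when $V_{i+1}$ is empty.
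3. Let $T$ be the symmetric block tridiagonal matrix formed by the recorded blocks. Compute $Y=T^{-j}\binom{V_1^TZ}{0}$ and split it into the corresponding row blocks $Y_i$.
4. Repeat Step 2, generating the same blocks $V_i$. Accumulate and return $\sum_iV_iY_i$.

The second procedure receives matrices $B_1,\dots,B_m\in\mathbb R^{l\times q}$, which are not stored but can be generated on demand. It outputs approximations of $S^{-1}B_1,\dots,S^{-1}B_m$ in this order.

**Procedure STREAM**

1. Set $Z=B_1$. For $j=2,\dots,m$, set $Z\leftarrow SZ+(-\rho)^{j-1}B_j$.
2. Compute $X_1=\mathrm{POWER}(Z,m)$ and output it.
3. For $j=1,\dots,m-1$, compute $X_{j+1}=(B_j-SX_j)/\rho$, discard $X_j$ and output $X_{j+1}$.

The recurrence in Step 3 is unstable, but it has a trajectory along which every residual $B_j-SX_j$ is small. Steps 1 and 2 place $X_1$ exactly on that trajectory.

The third procedure performs Step 2 of HIP. It uses the function

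$$G(A)=\log\Big(\frac1n\sum_{i=1}^n\cosh A_i\Big),\qquad A\in\mathbb R^n .$$

A *test vector* consists of the first $n$ entries of a uniformly random column of the Sylvester–Hadamard matrix whose order is the least power of two not smaller than $n$. A test vector $g$ has entries $\pm1$ and satisfies $\mathbb E[gg^T]=I$. It can be regenerated from its column index in $O(n)$ operations.

**Procedure CORRECT**

1. Set $N=mq$. Draw independent test vectors $g^1,\dots,g^N$ and store only their indices.
2. Start STREAM with $B_j=U^T[g^{(j-1)q+1},\dots,g^{jq}]$. Denote the successive columns of its output by $\chi^1,\dots,\chi^N$.
3. Set $A^0=0$. For $t=1,\dots,N$, draw $\eta_t$ uniformly from $[-\sqrt\Lambda/4,\sqrt\Lambda/4]$ and set
$$\xi^t=-\Lambda\,\nabla G(A^{t-1})/z,\qquad r^t=2c+|\xi^t|,$$
$$\beta_t=(\chi^t)^TU^Tr^t-(g^t)^T\big(c+(\xi^t)^-\big)+\eta_t,$$
$$A^t=A^{t-1}+\frac{\beta_t}{5\Lambda}\,(g^t/z).$$
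4. Return $\varphi=\frac1N\sum_t(\xi^t)^-$ and $\psi=\frac1N\sum_t(\xi^t)^+$.

STREAM is advanced only when its current block has been used, and the sums in Step 4 are accumulated during Step 3. Since $\|\nabla G\|_1\le1$, we have

$$\|\xi^t\|_1\le z^T|\xi^t|\le\Lambda, \tag{7}$$

so $\varphi$ and $\psi$ respect the budget of HIP.

The vector $\chi^t$ depends slightly on test vectors that have not yet been used. The noise $\eta_t$ prevents this dependence from affecting the analysis.

## 5 Convergence and complexity analysis

We begin with the two linear algebra procedures.

**Proposition 3.** *With probability one, POWER returns $S^{-j}Z$ using at most $8m$ passes and $O(lq)$ storage.*

**Proof.** For a matrix $B$, let $\mathcal K_i(B)$ be the range of $[B,SB,\dots,S^{i-1}B]$. Put $\bar Z=[Z,\Omega]$. By the symmetry of $S$, the blocks $V_1,\dots,V_i$ form an orthonormal basis of $\mathcal K_i(\bar Z)$, and Step 2 stops when this space is invariant. At that point $V=[V_1,V_2,\dots]$ satisfies $SV=VT$ with $T\succeq I$. Hence $S^{-j}Z=VT^{-j}V^TZ$, which is the returned matrix.

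We show that at most $2m$ blocks are generated. Call an eigenvalue of $S$ *heavy* if its multiplicity exceeds $q$. There are $b<m$ distinct heavy eigenvalues. Let $\pi$ be the monic polynomial of degree $b$ vanishing at them, and let $\mathcal E$ be the sum of the other eigenspaces. Then $\pi(S)$ has range $\mathcal E$ and is invertible on $\mathcal E$.

Order an eigenbasis of $\mathcal E$ by increasing eigenvalue, and distribute it cyclically into $q$ groups. Each group has at most $m$ vectors, and their eigenvalues are distinct. Let the columns of $\Omega_0$ be the sums of the groups. By the nonsingularity of Vandermonde matrices, $\mathcal K_m(\Omega_0)=\mathcal E$, and so $\mathcal K_m(\pi(S)\Omega_0)=\mathcal E$.

The equality $\mathcal K_m(\pi(S)\Omega)=\mathcal E$ therefore fails only on the zero set of a nonzero polynomial in the entries of $\Omega$. With probability one it holds, and then $\mathcal E\subseteq\mathcal K_{b+m}(\bar Z)$.

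For a heavy eigenvalue $\lambda$, let $P_\lambda$ be its spectral projector. Let $L_\lambda$ be the polynomial of degree $b-1$ which equals $1$ at $\lambda$ and $0$ at the other heavy eigenvalues. The columns of $L_\lambda(S)\bar Z-P_\lambda\bar Z$ lie in $\mathcal E$. Consequently

$$\mathcal K_{b+m}(\bar Z)=\mathcal E+\sum_{\lambda\text{ heavy}}\operatorname{range}(P_\lambda\bar Z),$$

and this space is invariant.

Each block has at most $2q$ columns, so each of the two sweeps takes at most $4m$ passes. The matrix $T$ has order at most $l$ and bandwidth $O(q)$. Thus $T$, its Cholesky factor and $Y$ all fit in $O(lq)$ numbers. ∎

**Proposition 4.** *Suppose that every column of $B_1,\dots,B_m$ has norm at most $\theta$. With probability one, STREAM uses at most $10m$ passes and $O(lq)$ storage, and every column of $X_j-S^{-1}B_j$ has norm at most $2\rho\theta$.*

**Proof.** Define a sequence backwards by

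$$\bar X_{m+1}=0,\qquad \bar X_j=S^{-1}(B_j-\rho\bar X_{j+1}),\quad j=m,\dots,1. \tag{8}$$

Since $\|S^{-1}\|\le1$, induction shows that the columns of $\bar X_j$ have norm at most $\theta/(1-\rho)\le2\theta$. Hence the columns of $\bar X_j-S^{-1}B_j=-\rho S^{-1}\bar X_{j+1}$ have norm at most $2\rho\theta$.

Expanding (8) gives

$$\bar X_1=S^{-m}\sum_{j=1}^m(-\rho)^{j-1}S^{m-j}B_j .$$

The sum is the matrix $Z$ computed at Step 1, so $X_1=\bar X_1$. Step 3 is (8) solved for $\bar X_{j+1}$, so $X_j=\bar X_j$ for all $j$. Steps 1 and 3 take $m-1$ passes each, and Proposition 3 bounds Step 2. ∎

We now turn to HIP. A strictly feasible pair is called *centered* if $\delta=(e-v)^+$ satisfies

$$\|\delta\|_\infty\le\tfrac1{16},\qquad\|\delta\|_1\le\Lambda/2 .$$

The starting pair is centered, because $\mu\le\nu/2$ implies $\delta=0$.

**Proposition 5.** *If $(\alpha,s)$ is centered and (5) holds, then $(\hat\alpha,\hat s)$ is centered and $\hat x^T\hat s\le(1-h)\,x^Ts$.*

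**Proof.** The three terms of $M$ are nonnegative, so

$$|d|\le z/4,\qquad\|d\|^2\le\Lambda/2,\qquad u^Tw\le\Lambda/4 .$$

By (6), both $v+u$ and $v+w$ are positive. By Proposition 2 the new pair is strictly feasible, and

$$\hat x_i\hat s_i/\mu\ \ge\ z_i^2-d_i^2\ \ge\ \max\{\tfrac{15}{16},\,1-d_i^2\}. \tag{9}$$

Write $c_i=-hv_i+(1-(1-h)v_i)^+$. The second term is at most $\delta_i+h$, and it vanishes unless $v_i<1/(1-h)$. Therefore

$$v^Tc\le-4hn+\frac{hn+\Lambda/2}{1-h}.$$

Since $v\le z/(1-h)$, we also have $v^T(\varphi+\psi)\le\Lambda/(1-h)$. Using $h\le2^{-10}$, which implies $\Lambda\le hn/2$, we obtain

$$\frac{\hat x^T\hat s}{\mu}=4n+v^Tr+u^Tw\le4n-8hn+\frac{2hn+2\Lambda}{1-h}+\frac\Lambda4\le4n(1-h).$$

This is the claimed decrease.

In particular $\hat\mu\le\mu$, so the lower bound in (9) also holds for $\hat v_i^2$. Hence

$$\hat\delta_i\le(1-\hat v_i^2)^+\le\min\{\tfrac1{16},d_i^2\},$$

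and $\|\hat\delta\|_1\le\|d\|^2\le\Lambda/2$. ∎

**Proposition 6.** *At a centered pair, the corrections returned by CORRECT satisfy (5) with probability at least $1/4$.*

**Proof.** If $v_i\ge1$, then $-hv_i\le c_i\le0$. Otherwise $c_i=\delta_i$. Together with (7), this gives

$$\|c\|^2\le4h^2n+\|\delta\|_\infty\|\delta\|_1\le\tfrac5{128}\Lambda,\qquad c^T|\xi^t|\le\tfrac1{16}\Lambda. \tag{10}$$

Define

$$u^t=Pr^t,\qquad w^t=r^t-u^t,\qquad d^t=u^t-c-(\xi^t)^- .$$

Then $u^t=c+(\xi^t)^-+d^t$ and $w^t=c+(\xi^t)^+-d^t$. The vectors $(\xi^t)^+$ and $(\xi^t)^-$ are orthogonal, so

$$(u^t)^Tw^t=\|c\|^2+c^T|\xi^t|+(\xi^t)^Td^t-\|d^t\|^2 .$$

By (10),

$$(\xi^t)^Td^t\ \ge\ \|d^t\|^2+(u^t)^Tw^t-\tfrac{13}{128}\Lambda. \tag{11}$$

The rest of the proof has two parts.

(a) Consider first the *ideal run*, in which $\chi^t$ is replaced by $S^{-1}U^Tg^t$. In this run $\beta_t=(g^t)^Td^t+\eta_t$, and $\xi^t,d^t$ depend only on $(g^i,\eta_i)_{i<t}$. Let $\mathbb E_t$ denote expectation conditional on those variables. Then

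$$\mathbb E_t[\beta_tg^t]=d^t,\qquad\mathbb E_t[\beta_t^2]=\|d^t\|^2+\Lambda/48. \tag{12}$$

The function $G$ satisfies $G(0)=0$ and

$$G(A)\ge\|A\|_\infty-\log2n,\qquad G(A+\Delta)\le G(A)+\nabla G(A)^T\Delta+\tfrac12\|\Delta\|_\infty^2. \tag{13}$$

The second inequality holds because the Hessian of $G$ is bounded above by the diagonal matrix with entries $\cosh A_i/\sum_j\cosh A_j$.

Since $z\ge e$ and $|g^t|=e$, inequality (13) and the definition of $\xi^t$ give

$$5\Lambda^2\big(G(A^t)-G(A^{t-1})\big)\le-\beta_t(\xi^t)^Tg^t+\tfrac1{10}\beta_t^2. \tag{14}$$

Introduce the auxiliary sequence

$$\tilde A^0=0,\qquad\tilde A^t=\tilde A^{t-1}+\frac1{5\Lambda}\,(d^t-\beta_tg^t)/z .$$

By (12) its increments have conditional mean zero, so (13) yields

$$5\Lambda^2\,\mathbb E_t\big[G(\tilde A^t)-G(\tilde A^{t-1})\big]\le\tfrac1{10}\mathbb E_t\|d^t-\beta_tg^t\|_\infty^2\le\tfrac15\big(\|d^t\|^2+\mathbb E_t[\beta_t^2]\big). \tag{15}$$

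By (12) and (11), the conditional expectation of the right-hand side of (14), added to the right-hand side of (15), equals

$$-(\xi^t)^Td^t+\tfrac12\|d^t\|^2+\tfrac1{160}\Lambda\ \le\ -\tfrac12\|d^t\|^2-(u^t)^Tw^t+\big(\tfrac{13}{128}+\tfrac1{160}\big)\Lambda .$$

Summing over $t$ gives

$$5\Lambda^2\,\mathbb E\big[G(A^N)+G(\tilde A^N)\big]+\mathbb E\sum_{t=1}^N\Big(\tfrac12\|d^t\|^2+(u^t)^Tw^t\Big)\le N\big(\tfrac{13}{128}+\tfrac1{160}\big)\Lambda. \tag{16}$$

The vectors $r$ and $d$ at Step 3 of HIP are the averages of the $r^t$ and of the $d^t$. In particular $A^N+\tilde A^N=\frac N{5\Lambda}\,d/z$, and by (13)

$$5\Lambda^2\big(G(A^N)+G(\tilde A^N)\big)\ge N\Lambda\|d/z\|_\infty-10\Lambda^2\log2n .$$

By convexity, the sum in (16) is at least $N(\frac12\|d\|^2+u^Tw)$. Since $\Lambda\log2n=l/1024$ and $N\ge l$, we conclude that

$$\mathbb E[M]\le\big(\tfrac{13}{128}+\tfrac1{160}+\tfrac{10}{1024}\big)\Lambda<\Lambda/8 .$$

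As $M\ge0$, Markov's inequality shows that the ideal run satisfies (5) with probability at least $1/2$.

(b) We compare the actual run with the ideal one, conditionally on all the test vectors. In both runs $\xi^t$ is the same function of $\beta_1,\dots,\beta_{t-1}$. Given these values, $\beta_t$ is uniform on an interval of length $\sqrt\Lambda/2$.

By Proposition 4 with $\theta=\sqrt n$, the centers of the two intervals differ by at most $2\rho\sqrt n\,\|r^t\|$. By (7) and (10), together with $n\ge4$ and $\Lambda\le n/4096$, we have

$$\|r^t\|\le2\|c\|+\Lambda\le\sqrt{n\Lambda}/4 .$$

The two conditional laws of $\beta_t$ therefore have total variation distance at most $\rho n$.

Coupling the runs step by step, they produce the same sequence $\beta_1,\dots,\beta_N$ except with probability at most $N\rho n\le\rho n^2=1/4$. When they do, they return the same corrections. Hence the actual run satisfies (5) with probability at least $1/2-1/4$. ∎

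We can now state the main result.

**Theorem 1.** *Let $Q$ be symmetric positive semidefinite, let $1\le q\le l$ and $0<\varepsilon\le\Gamma/2$. In exact arithmetic, Algorithm HIP with the procedures of Section 4 has the following properties.*

*(i) With probability one it terminates and returns a feasible point of (1) with $f(\alpha)-f^*\le\varepsilon$.*

*(ii) It stores $O(lq)$ real numbers.*

*(iii) Its expected number of passes is at most*

$$1+72\Big\lceil\frac lq\Big\rceil\Big\lceil2^{10}\sqrt{\log4l}\,\log\frac\Gamma\varepsilon\Big\rceil=O\Big(\frac lq\sqrt{\log l}\,\log\frac\Gamma\varepsilon\Big).$$

*In particular, it computes $O\big((l^2/q)\sqrt{\log l}\,\log(\Gamma/\varepsilon)\big)$ kernel columns in expectation.*

**Proof.** By Propositions 1 and 5, all iterates are centered, and the algorithm stops after at most $\lceil h^{-1}\log(\Gamma/\varepsilon)\rceil$ accepted steps. By Proposition 6, each iteration is accepted with conditional probability at least $1/4$. The expected number of iterations is thus at most four times that bound, and Proposition 1 gives (i).

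By Propositions 3 and 4, an iteration takes at most $10m$ passes at Step 2 and $8m$ passes at Step 3. Adding the initial pass gives (iii).

Besides the storage of POWER and STREAM, the algorithm keeps a constant number of vectors of length $n$ and $N<2l$ indices. This gives (ii). ∎

Neither the form of the linear term nor the equality constraint is essential.

**Corollary 1.** *Let $f$ be any convex quadratic function on the box $[0,C]^l$, with $l\ge2$. Set $\Gamma_0=4lC(1+\|\nabla f(Ce/2)\|_\infty)$ and let $0<\varepsilon\le\Gamma_0/2$. In exact arithmetic, a point of the box with $f(\alpha)-f^*\le\varepsilon$ can be computed with $O(l)$ storage and $O(l\sqrt{\log l}\,\log(\Gamma_0/\varepsilon))$ expected Hessian-vector products.*

**Proof.** Take $q=1$ and $\Pi=I$, and replace (2) by $E^Ts=\nabla f(\alpha)$. Start from $\alpha^0=Ce/2$, with $s^0$ defined as in Proposition 1, so that $(x^0)^Ts^0\le\Gamma_0$. All the preceding proofs apply. ∎

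## 6 A lower bound on the number of passes

The following result places no restriction on storage or on computation between passes. It does assume that $Q$ is accessed only through products.

**Theorem 2.** *Let $l\ge40$ and $1\le q\le l$. There exist a label vector $y$ and a value $C=O(l^2)$ with the following property. Suppose that a randomized method accesses $Q$ only through at most $\bar N$ passes. Suppose also that, for every positive semidefinite $Q$ with $K\le l$, it returns with probability at least $2/3$ a feasible point of (1) with $f(\alpha)-f^*\le1$. Then $\bar N>l/(16q)$.*

**Proof.** Set $p=\lfloor l/4\rfloor\ge10$, $\kappa=1/(800p)$ and $C=800/\kappa^2+2$. Let the first $2p-1$ labels be positive and the others negative. Define $J:\mathbb R^l\to\mathbb R^p$ by

$$(J\alpha)_i=\alpha_i-\alpha_{p+i}\quad(i<p),\qquad(J\alpha)_p=\kappa\alpha_p .$$

Let $Q=J^TWJ$ with $W=R^TR$, where $R$ is a standard Gaussian matrix with $p$ columns and either $p$ or $p-1$ rows. Any choice of $\alpha_1,\dots,\alpha_{2p-1}$ in $[0,C]$ extends to a feasible point, and on the feasible set

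$$f(\alpha)=\tfrac12\|RJ\alpha\|^2-2\sum_{i=1}^{2p-1}\alpha_i .$$

Put $f_0=-(4p-3)C$. We show that the method would distinguish the two distributions of $R$, and then that this requires many products.

(a) Suppose that $R$ has $p$ rows. The distance $\tau$ of its last column from the span of the others is distributed as the absolute value of a standard normal variable. So $\tau\ge1/20$ with probability at least $0.96$. In that case every feasible point satisfies

$$f(\alpha)\ge\tfrac12\kappa^2\tau^2\alpha_p^2-2\alpha_p-4(p-1)C\ge-800/\kappa^2-4(p-1)C=f_0+2 .$$

Suppose instead that $R$ has $p-1$ rows. Its kernel is distributed as the span of a standard Gaussian vector $\gamma$. With probability at least $0.92$ we have both $|\gamma_p|\ge1/20$ and $\sum_{i<p}|\gamma_i|\le20p$. Then we can choose a feasible $\alpha$ with

$$\alpha_p=C,\qquad J\alpha=\kappa C\gamma/\gamma_p,\qquad\max\{\alpha_i,\alpha_{p+i}\}=C\quad(i<p).$$

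This point has $\sum_{i<p}|(J\alpha)_i|\le C/2$, so $f^*\le f_0$. Moreover $K\le\max_iW_{ii}\le4p\le l$, except with probability at most $p(4e^{-3})^{p/2}<0.01$ by the Chernoff bound.

Consider the event that the output is feasible and has value at most $f_0+1$. Its probability is at most $0.04$ in the first case, and at least $\frac23\cdot0.91>0.6$ in the second. The event can be decided using $t=\bar Nq+1$ products with $W$.

(b) Assume by contradiction that $\bar N\le l/(16q)$. Then $t\le(p-1)/2$. We may assume that the $t$ query vectors are orthonormal.

Let $R$ have $k$ rows. By rotational invariance, the first query may be taken to be the first coordinate vector. Decomposing the other columns of $R$ along the first column and its orthogonal complement gives

$$W=\begin{pmatrix}\zeta&\sqrt\zeta\,\omega^T\\\sqrt\zeta\,\omega&\omega\omega^T+W'\end{pmatrix}.$$

Here $\zeta$ is chi-squared with $k$ degrees of freedom, $\omega$ is standard Gaussian, and $W'$ is a Wishart matrix of order $p-1$ with $k-1$ degrees of freedom. These three quantities are independent, and the answer to the query reveals exactly $\zeta$ and $\omega$.

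Repeat the argument on $W'$. The whole transcript is then a function, not depending on $k$, of the random choices of the method, of Gaussian vectors, and of independent chi-squared variables $\zeta_j$ with $k-j$ degrees of freedom, $0\le j<t$.

Let $\sigma_i$ be the mean of the square root of a chi-squared variable with $i$ degrees of freedom. The likelihood ratio of $i+1$ against $i$ degrees of freedom is $\sqrt\zeta/\sigma_i$, and its second moment under the latter law is $i/\sigma_i^2$. Since $\sigma_i\sigma_{i-1}=i-1$ and $\sigma_i\ge\sigma_{i-1}$, this moment is at most $i/(i-1)$.

Hence the likelihood ratio of $(\zeta_0,\dots,\zeta_{t-1})$ for $k=p$ against $k=p-1$ has second moment at most

$$\prod_{i=p-t}^{p-1}\frac i{i-1}=\frac{p-1}{p-1-t}\le2 .$$

By the Cauchy–Schwarz inequality, the two transcripts have total variation distance at most $1/2$. This contradicts (a). ∎

On the problems covered by Theorem 2, $\Gamma$ is polynomial in $l$. Stopping HIP after three times the bound in Theorem 1 gives success probability at least $2/3$ with $O((l/q)\log^{3/2}l)$ passes. The two bounds therefore agree within a factor $O(\log^{3/2}l)$, uniformly in $q$.

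## 7 Conclusions

We have determined, up to logarithmic factors, the worst-case number of passes needed to train an SVM in exact arithmetic when the kernel matrix is accessed through products and only $O(q)$ vectors are stored. This number is $l/q$. The upper bound needs no assumption on rank, conditioning or nondegeneracy. It is obtained by generating the solutions of many linear systems as one trajectory of a short recurrence, and using each of them once in a randomized interior point step.

Two questions remain open. The first is whether the logarithmic factors can be reduced. The second is whether a comparable trade-off holds with words of bounded length. For the latter, POWER and STREAM would have to be replaced by numerically stable procedures with the same storage.
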